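# Semiparametric credible intervals under arbitrary nuisance priors, in randomized and symmetric models

Claude

*Autonomous unpublished manuscript*

**Abstract** We study credible intervals for a real parameter θ when nothing is assumed about the quality of the prior on the nuisance f. Two models come first: the constant effect of a bounded treatment, randomized independently across units with known mean and variance, and the centre of a symmetric distribution. We prescribe the rest of the prior: it is flat in θ, has Student noise whose scale has an increasing prior density, and obeys a crude balance restriction. For every prior on f, sign-invariant in the second model, the coverage falls short of its nominal level by at most a universal remainder plus the probability that the true errors are unbalanced. For fixed degrees of freedom, and up to a logarithm, the remainder is of order $n^{-1/2}$ for fair coins and for symmetry, and $n^{-1/8}$ otherwise. Neither consistency for f nor asymptotic normality for θ is required. In the randomized model with Gaussian errors, a Gaussian process prior of full support and slowly growing degrees of freedom, the same posterior satisfies the efficient Bernstein–von Mises theorem for every square-integrable regression function. The coverage bound extends to general models with a sign symmetry, subject to a check on the posterior of the scale. The proofs rest on a sharp inequality on the discrete cube.

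**Keywords** Bayesian semiparametrics, Bernstein–von Mises theorem, Frequentist coverage, Randomized experiments, Centre of symmetry, Excessive functions

**Mathematics Subject Classification** 62G15 · 62G20 · 60E15

Credible intervals for a real parameter θ, in the presence of an infinite-dimensional nuisance f, are usually justified by a Bernstein–von Mises (BVM) theorem. Castillo [6] derived such theorems from concentration of the posterior of (θ, f) near the truth and a local expansion of the likelihood. When not knowing f causes a loss of information, the prior must also tolerate shifts in the least favourable direction, and a bias can appear if it does not [7]. For the centre of symmetry of a signal, where no information is lost, he observed that the rate of concentration is irrelevant once the signal is smooth enough. We ask whether, without loss of information, concentration for f can be dropped altogether.

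Later work keeps a concentration requirement. This is so in the general theories [2, 8], for symmetric errors [9], for partially linear and high-dimensional regression [20, 21], and in the non-asymptotic bounds of [16]. With many covariates, however, f often cannot be learned, and one then expects trouble. A misspecified posterior generally has the wrong spread [13]. A reasonable-looking prior can be inconsistent for a centre of symmetry [11], or can fail in a design with known sampling probabilities [15]. Moreover, a posterior that averages over many values of f gives extra weight to those under which the data happen to suggest a large departure from the true θ.

We show that one choice of prior for θ and the noise protects against all of this, whatever the prior on f. Theorem 1 gives a finite-sample coverage bound and root-n contraction, relative to the noise scale, in randomized experiments and in the symmetric location model. Its constants depend neither on the prior on f nor on the truth. To our knowledge no earlier coverage result for a posterior is uniform over all nuisance priors in these models. Theorem 2 treats general likelihoods with a sign symmetry, including replicated versions of the two curve models of [6]. Theorem 3 is an exact result for testing the absence of an effect. Theorem 4 shows that the protection need not cost any efficiency.

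There are two ingredients. The first is that the unnormalized posterior mass on one side of the true value, seen as a function of the random signs in the experiment, is excessive for the random walk on the cube. This is related to Stein's superharmonic priors [18], and to Chesher's observation [10] that a dispersion parameter measures the failure of the information identity. The second is a sharp tail bound for the ratio of an excessive function to its reflection, which takes the place of the normal approximation. Its proof combines a covariance representation of the kind studied in [3] with a maximum principle argument familiar from the Schwarz alternating method [14].

Section 1 contains the general statements and Section 2 the applications. They are proved in Sections 3 and 4, and two lemmas are deferred to Section 5. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $P_0,E_0$ for the true probability and expectation. The constants $c,C$ may change from line to line.

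## 1 Statement

### 1.1 Two semiparametric models

We observe
$$Y=\theta_0 d+u\in\mathbb R^n,\qquad n\ge7,$$
where $d$ is an observed regressor and $u$ is an unknown, possibly random, vector. The statistician uses the working model
$$Y=\theta d+f+\sigma\zeta,\qquad f\sim\pi. \tag{1}$$
Here π is any probability measure on $\mathbb R^n$. It may be the law of $(g(X_1),\dots,g(X_n))$ for a random function $g$ of covariates, and it may also contain further noise or random effects. We do not assume that (1) is correct. We assume one of the following conditions.

**Randomization (R).** The regressor is $d=D$. Given $u$ and the covariates on which π depends, the $D_i$ are independent with mean 0 and variance 1, and $|D_i|\le K$.

**Symmetry (S).** The regressor is $d=(1,\dots,1)$. The law of $u$ and the nonrandom measure π are invariant under a change of sign of any one coordinate.

The *sign case* means (S), or (R) with $D_i$ uniform on $\{-1,1\}$. In the sign case we take $K=1$.

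**Prior, condition (P).** Fix $\nu\ge10$ and $\tau>0$, possibly depending on $n$, and put $\omega_0=1/(24K\nu)$. The $\zeta_i$ are independent with the rescaled Student density
$$\phi(x)=\phi(0)(1+x^2/\nu)^{-\nu/2}.$$
With $s=\sigma^2$, the pair $(\theta,s)$ is independent of $(f,\zeta)$ and has the improper prior
$$\sigma^{5n/\nu}\,\mathbf 1\{\sigma\ge\tau\}\,d\theta\,ds. \tag{2}$$
Let $b$ be any measurable equivariant estimator, so that $b(y+\theta d)=b(y)+\theta$. The joint prior of $(f,\sigma,\zeta)$ is restricted to the *balance event*
$$|b(f+\sigma\zeta)|\le\omega_0\sigma/2. \tag{3}$$
If $b$ is least squares, (3) says that the error vector is nearly orthogonal to the regressor. The restriction involves neither θ nor $Y$.

**Bayes formula.** Write $\phi_\sigma=\sigma^{-1}\phi(\cdot/\sigma)$. The posterior $\Pi(\cdot\mid Y)$ of $(\theta,s)$ has density proportional to
$$\mathbf 1\{\sigma\ge\tau,\ |\theta-b(Y)|\le\omega_0\sigma/2\}\ \sigma^{5n/\nu}\int\prod_{i=1}^n\phi_\sigma(Y_i-\theta d_i-f_i)\,\pi(df). \tag{4}$$
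It is proper, because $\phi\le1$ and $n(1-5/\nu)>3$. Let $\underline\theta_\alpha$ and $\overline\theta_\alpha$ be the posterior quantiles of θ of orders α and $1-\alpha$.

### 1.2 Coverage for an arbitrary nuisance prior

Let
$$\mathscr G=\{|b(Y)-\theta_0|\le\omega_0\tau/4\},\qquad \gamma_n=P_0(\mathscr G^c).$$
Since $b(Y)-\theta_0=b(u)$, this is the event that the true errors are balanced. The degenerate event $d=0$ is counted in $\mathscr G^c$. For fixed ν and τ, consistency of $b$ is enough for $\gamma_n\to0$. Put
$$\varepsilon_n=C\nu^{3/2}(\log n)^{1/2}\times\begin{cases}n^{-1/2}&\text{in the sign case,}\\ n^{-1/8}&\text{otherwise.}\end{cases} \tag{5}$$

**Theorem 1** *Assume* (P), *and either* (R) *or* (S). *There is a constant $C$ in* (5), *depending only on $K$, such that the following statements hold.*

(i) *For $0<\alpha\le1/4$, each of $P_0(\mathscr G,\ \theta_0<\underline\theta_\alpha)$ and $P_0(\mathscr G,\ \theta_0>\overline\theta_\alpha)$ is at most $\alpha+\varepsilon_n$. Hence*
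$$P_0\big(\theta_0\in[\underline\theta_\alpha,\overline\theta_\alpha]\big)\ge1-2\alpha-2\varepsilon_n-\gamma_n .$$

(ii) *For every $x\ge0$,*
$$E_0\Big[\mathbf 1_{\mathscr G}\,\Pi\big(|\theta-\theta_0|>x\sigma\sqrt{\nu/n}\ \big|\ Y\big)\Big]\le K\sqrt{5\nu}\,e^{-x^2/10}.$$

(iii) *If $\mathscr G$ occurs and $\pi(f:|u-f|^2\le Ln)\ge e^{-Ln}$, then $\Pi(\sigma>M\mid Y)\le e^{-n}$, where $M$ depends only on $L$ and τ.*

Parts (i) and (ii) need no prior mass, entropy or smoothness condition. In (iii) the constant $L$ may be large, so π only has to live on the same scale as the data. For fixed ν, τ and $L$, the interval then has length of order $n^{-1/2}$ at most.

### 1.3 General models with a sign symmetry

Now let the data $X$ consist of $n$ units of any kind. Take any working model in which unit $i$ has its own real parameter $\vartheta_i$, and any prior on the remaining parameters. Let $L_X(\vartheta)$, $\vartheta\in\mathbb R^n$, be the likelihood integrated over that prior. We assume that $0<\int L_X(\vartheta)\prod_i\phi(\vartheta_i)\,d\vartheta<\infty$ almost surely.

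**Symmetry (S′).** For each $i$ there is a measurable map $\iota_i$ of the sample space that preserves $P_0$ and satisfies, almost everywhere,
$$L_{\iota_iX}(\vartheta)=L_X(\vartheta_1,\dots,2\theta_0-\vartheta_i,\dots,\vartheta_n).$$

**Prior, condition (P′).** Put $\vartheta_i=\theta+\sigma\zeta_i$, with ζ as in (P) and $K=1$. Restrict (2) to $\sigma\le\bar\sigma$, for some $\bar\sigma>2\tau$. Condition the resulting posterior on $|\theta-\hat\theta|\le\omega_0\sigma/2$, where $\hat\theta$ is any estimator.

**Theorem 2** *Assume* (S′) *and* (P′). *For $0<\alpha\le1/4$, and with $\varepsilon_n$ as in the sign case,*
$$P_0\Big(\theta_0\notin[\underline\theta_\alpha,\overline\theta_\alpha],\ \ \Pi(\sigma>\bar\sigma/2\mid X)\le n^{-4}\Big)\le2\alpha+2\varepsilon_n+P_0\big(|\hat\theta-\theta_0|>\omega_0\tau/4\big).$$

The upper bound on σ is imposed because $L_X$ need not decay at infinity. The condition on the posterior of σ is computed from the data. Reporting the interval when it holds, and the whole line otherwise, gives a confidence set with the stated error.

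### 1.4 The inequality on the cube, and an exact test

For a function on $\{-1,1\}^n$, let $E_i$ denote averaging over the $i$th coordinate, and put
$$H=I+\sum_{i=1}^n(I-E_i).$$
We call $A$ *excessive* if $A>0$ and $HA\ge0$ everywhere.

**Proposition 1** *Let $A$ be excessive, $B(x)=A(-x)$ and $\kappa>1$. Under the uniform distribution on the cube,*
$$P\big(E_iA\ge\kappa E_iB\ \text{ for all } i\big)\le\frac1{1+\kappa}.$$

If the likelihood is affine in each sign, the proposition applies with no remainder. Consider a trial with fair coins $D_i=\pm1$ and outcomes of any type. In the working model, given θ and $f\sim\pi$, the outcomes are independent with densities
$$\tfrac12(1+\theta D_i)\,p^+_{f,i}+\tfrac12(1-\theta D_i)\,p^-_{f,i},\qquad -1\le\theta\le1. \tag{6}$$
The densities $p^\pm_{f,i}$ and the prior π are arbitrary and may depend on covariates. The parameter θ is independent of $f$, with an even prior density that is nonincreasing on $[0,1]$. Let $q^{(i)}$ be the posterior probability of $\theta\le0$ when the assignment of unit $i$ is hidden, that is, when $D_i$ is replaced by 0.

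**Theorem 3** *Suppose that $D$ is independent of the outcomes and covariates, and that the marginal likelihood in* (6) *is positive and finite. Then, for all $n\ge1$ and $0<\alpha<1/2$,*
$$P_0\big(\max_i q^{(i)}\le\alpha\big)\le\alpha .$$

Both statements are sharp. Take $p^\pm$ to be point masses at ±1 and θ uniform. If $k\ge1$ outcomes agree with their assignments, then $\max_iq^{(i)}$ is the probability that a Beta$(k,n-k+1)$ variable is at most 1/2. This is the exact p-value of the sign test. For a single location parameter without nuisance, one-sided posterior probabilities under symmetric unimodal priors were compared with p-values in [5].

### 1.5 About condition (P)

Gaussian noise solves the heat equation in its variance. The Student kernel has the advantage of bounded scores, and the factor $\sigma^{5n/\nu}$ makes it a strict supersolution of that equation (Lemma 5). The balance restriction serves only to exclude gross inconsistency, as the next result shows.

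**Corollary 1** *In the setting of Theorem 1, let $\Pi^\circ$ be the posterior obtained without restriction* (3), *and assume $d\ne0$ almost surely. Put $\beta_n=E_0\Pi^\circ(|\theta-\theta_0|>\omega_0\sigma\mid Y)$. For $\alpha\le1/4$, each tail error of the credible interval of $\Pi^\circ$ is at most $\alpha+\varepsilon_n+10\sqrt{\beta_n}$.*

So for fixed ν and τ, mere consistency of the posterior for θ implies asymptotically valid coverage.

Restriction (3) cannot be removed from Theorem 1. Take fair coins, $u=0$, and π uniform on $\{-Rx:x\in\{-1,1\}^n,\ x_1=1\}$. The atom with $x=D_1D$ contributes a fixed amount of unnormalized posterior mass, centred at $\theta_0+RD_1$. Every other atom contributes
$$\iint\sigma^{5n/\nu}\phi_\sigma(R-h)^j\phi_\sigma(R+h)^{n-j}\,dh\,ds$$
for some $0<j<n$. This tends to zero as $R\to\infty$, by dominated convergence in $s$. For large $R$ the interval of $\Pi^\circ$ therefore has coverage zero.

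## 2 Applications

### 2.1 The partially linear model with a randomized treatment

Assume (R) and let $b(y)=\langle y,D\rangle/|D|^2$. Hoeffding's inequality, applied to $|D|^2$ and to $\langle u,D\rangle$, gives
$$\gamma_n\le P_0(|u|^2>Ln)+3e^{-cn/\nu^2},\qquad c=c(K,L,\tau). \tag{7}$$
Theorem 1 thus covers adjustment for covariates of any dimension, by Gaussian processes, trees, neural networks or sparse regression, with any hyperpriors. Binary treatments with known probabilities $p_i$ bounded away from 0 and 1 are included: centre the treatment, and divide it and the outcome by $\sqrt{p_i(1-p_i)}$.

When the regression function can be learned, the interval is also efficient. Let $u_i=f_0(X_i)+e_i$. Here the $X_i$ are i.i.d. with law $Q$ on a compact metric space $\mathscr X$, and the $e_i$ are i.i.d. $N(0,\sigma_0^2)$ and independent of the $X_i$. Let π be induced by a fixed centred Gaussian process whose law has full support in $C(\mathscr X)$.

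**Theorem 4** *Assume* (R) *and* (P), *with $b$ least squares, $K$ and $\tau<\sigma_0$ fixed, $\nu\to\infty$ and $\nu=O(\log n)$. For every $f_0\in L^2(Q)$,*
$$\sup_B\Big|\Pi(\theta\in B\mid Y)-N\Big(\theta_0+\frac1n\sum_{i=1}^nD_ie_i,\ \frac{\sigma_0^2}n\Big)(B)\Big|\to0$$
*in $P_0$-probability, where the supremum is over Borel sets.*

The variance is the information bound for known $f_0$. No relation between the regularities of the process and of $f_0$ is needed. With these choices $\varepsilon_n\to0$, so the same interval remains asymptotically valid for any $u$ with $|u|^2=O_P(n)$.

### 2.2 The centre of symmetry of a distribution

Let the $u_i$ be i.i.d. with any symmetric law. Put any prior on a symmetric distribution $P$, and let the $f_i$ be i.i.d. from $P$. Then (1) models the error density as a location mixture of Student kernels, and (S) holds.

Take for $b$ the Hodges–Lehmann estimator, the median of the pairwise averages. For every $\delta>0$ we have $P_0(|u_1+u_2|\le\delta)>0$, and hence $P_0(u_1+u_2>\delta)<1/2$. The law of large numbers for U-statistics then shows that $b$ is consistent. So for fixed ν and τ, the asymptotic coverage is at least $1-2\alpha$ for every prior on $P$ and every symmetric truth. The truth may be discrete, multimodal or without moments, in contrast with the inconsistency found in [11].

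### 2.3 Translation and alignment of curves

On the circle, observe $n$ independent curves
$$dX_i(t)=f_i(t-\theta_0)\,dt+dW_i(t),$$
where the $f_i$ are even and square-integrable. If the shapes are equal, the average curve follows the white noise model of [6]. Give curve $i$ the centre $\vartheta_i$, and put any prior on the even shapes. Reflecting curve $i$ about $\theta_0$ verifies (S′).

For alignment, observe $n$ pairs $(Y_i,Z_i)$ in independent standard white noises, with drifts $f_i(t+\theta_0/2)$ and $f_i(t-\theta_0/2)$. The square-integrable shapes and their prior are arbitrary. The map $(Y_i,Z_i)\mapsto(Z_i(\cdot+\theta_0),Y_i(\cdot-\theta_0))$ verifies (S′).

In both cases $L_X(\vartheta)$ is positive and has mean one under pure noise, which gives the required integrability. Theorem 2 therefore applies, even when the shapes all differ and none can be estimated consistently.

### 2.4 Discussion and perspectives

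*Comparison with other approaches.* Exact confidence sets in these models can be obtained by inverting a randomization test, whose statistic may come from a Bayesian fit [4, 17]. Other methods correct the posterior afterwards [22], or replace the likelihood by a randomization distribution [23]. Theorem 1 concerns the quantiles of an ordinary posterior, computed once.

*Limitations.* Under (R), the effect is constant and the first two moments of the treatment are known. An unknown propensity score, which [2, 20] allow under concentration assumptions, is not covered. The prior (2) is improper and depends on $n$, and our constants are not tuned for small samples. The coverage bounds are one-sided, so a poor prior may give conservative intervals. We prove efficiency only in Theorem 4, and we do not study how often the check in Theorem 2 is passed.

## 3 Proof of the main results

### 3.1 Proof of Proposition 1 and Theorem 3

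Let $(\cdot,\cdot)$ be the inner product of the uniform measure on the cube, and put $\partial_ig=x_i(g-E_ig)$. The Walsh functions $\chi_S=\prod_{i\in S}x_i$ satisfy $H\chi_S=(1+|S|)\chi_S$. Also $\partial_i\chi_S$ equals $\chi_{S\setminus\{i\}}$ if $i\in S$, and is zero otherwise. Expanding in this basis gives
$$\operatorname{Cov}(g,g')=\sum_{i=1}^n(\partial_ig,H^{-1}\partial_ig'). \tag{8}$$

Let Ω be the event in Proposition 1 and $p$ its probability. Put $g=\mathbf 1_\Omega$ and $g'=\mathbf 1_{-\Omega}$. As $\kappa>1$, the sets Ω and −Ω are disjoint, so $\operatorname{Cov}(g,g')=-p^2$.

The functions $E_iA$ and $E_iB$ are excessive, since $E_i$ commutes with $H$, and they do not depend on $x_i$. If $\partial_ig(x)\ne0$, then $x$ or its $i$th neighbour is in Ω. Hence $\partial_ig$ is supported on $\{E_iA\ge\kappa E_iB\}$. Likewise $\partial_ig'$ is supported on $\{E_iB\ge\kappa E_iA\}$. Lemma 4, the Cauchy–Schwarz inequality and (8) give
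$$p^2\le\frac1\kappa\sum_i(\partial_ig,H^{-1}\partial_ig)^{1/2}(\partial_ig',H^{-1}\partial_ig')^{1/2}\le\frac{p(1-p)}\kappa .$$
Thus $p\le1/(1+\kappa)$. □

For Theorem 3, condition on the outcomes and covariates. Let $F(x,\theta)$ be the product of the densities (6) when $D=x$, and let $\lambda$ be the prior density of θ. Put
$$A(x)=\int\!\!\int_0^1F(x,\theta)\lambda(\theta)\,d\theta\,\pi(df).$$
Up to positive constants, $A$ is bounded above and below by $\int F(x,0)\,\pi(df)$, which does not depend on $x$. So $A$ is positive and finite. The Walsh component of $F$ of degree $k$ is proportional to $\theta^k$, whence $HF=\partial_\theta(\theta F)$. On $[0,1]$, λ is a mixture of indicators of intervals $[0,c]$, so $HA\ge0$.

Replacing $D_i$ by 0 amounts to applying $E_i$, so $q^{(i)}=E_iB/(E_iA+E_iB)$. Apply Proposition 1 with $\kappa=(1-\alpha)/\alpha$. □

We shall use the proposition in the following form.

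**Lemma 1** *Let $A$ be excessive, and suppose that changing one sign changes $\log A$ by at most ρ. Then, for every $y>0$,*
$$P\big(A(x)\ge e^yA(-x)\big)\le(1+e^{y-\rho})^{-1}.$$

*Proof* We have
$$\frac{E_iA}{E_iB}\ge\frac{1+e^{-\rho}}{1+e^{\rho}}\,\frac AB=e^{-\rho}\frac AB .$$
If $y>\rho$, apply Proposition 1. If $0<y\le\rho$, the event is disjoint from its reflection, so its probability is at most 1/2. □

### 3.2 Proof of Theorem 1 and Corollary 1

*Reduction.* Put $h=\theta-\theta_0$, $t=h/\sigma$ and $\ell(y,s)=\sigma^{5/\nu}\phi_\sigma(y)$. For $x,r\in\mathbb R^n$ and a measure μ on $\mathbb R^n$, define
$$F(x,h,s)=\prod_i\ell(r_i-hx_i,s),\qquad Z(x,h,s)=\int F(x,h,s)\,\mu(dr).$$
Their values at $h=0$ are written $F_0(s)$ and $Z_0(s)$.

Under (R), condition on $u$ and the covariates, and let μ be the law of $u-f$. Under (S), write $u_i=D_i|u_i|$, with fair signs $D_i$ independent of the absolute values. Condition on these absolute values, and let μ be the law of $(|u_i|-f_i)_i$.

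In both cases μ does not depend on $D$, and (4) equals $Z(D,h,s)$ on its support. Under (S) this uses the evenness of φ and the sign invariance of π. Below, $P$ and $E$ refer to the conditional law of $D$.

Let $W_\omega=\{(h,s):\sigma\ge\tau,\ |h|\le\omega\sigma\}$ and
$$A_\omega(x)=\iint_{W_\omega\cap\{h>0\}}Z(x,h,s)\,dh\,ds,\qquad S_\omega=A_\omega(D)+A_\omega(-D).$$
Thus $S_\omega$ is the mass of $W_\omega$ under $Z(D,\cdot,\cdot)$, and $q_\omega=A_\omega(-D)/S_\omega$ is the fraction of it with $\theta\le\theta_0$. On $\mathscr G$, the support of (4) contains $W_{\omega_0/4}$ and is contained in $W_{\omega_0}$. Therefore, on $\mathscr G$,
$$\Pi(W_\omega^c\mid Y)\le R_\omega:=\frac{S_{\omega_0}-S_\omega}{S_{\omega_0/4}},\qquad 0\le\omega\le\omega_0. \tag{9}$$

**Lemma 2** *For $0\le\omega\le\omega_0$, $\ ER_\omega\le K\sqrt{5\nu}\,e^{-n\omega^2/(10\nu)}$.*

*Proof* Let $|t|\le\omega_0$, and write $z=z(y/\sigma)$ in the notation of Lemma 5. That lemma, with $a=-tD_i$, gives
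$$\frac{E\,\ell(y-hD_i,s)}{\ell(y,s)}\le\exp\Big\{\frac{t^2}2\Big(z-1+\frac5\nu\Big)-\frac{t^2(1+z^2)}{8\nu}\Big\}.$$
The derivative of $\log\ell$ with respect to $\log\sigma$ is $z-1+5/\nu$. Moreover $z(xe^{-v})\ge e^{-2v}z(x)$ for $v\ge0$. Integrating over $0\le v\le\frac12\log(1+t^2)$, we obtain
$$\log\frac{\ell(y,s+h^2)}{\ell(y,s)}\ge\frac{t^2}2\Big(z-1+\frac5\nu\Big)-\frac{zt^4}2 .$$
Since $zt^2/2\le(1+z^2)/(40\nu)$, independence of the $D_i$ yields
$$EZ(D,h,s)\le e^{-nt^2/(10\nu)}Z_0(s+h^2). \tag{10}$$

In the other direction, $(\log\phi)''\ge-1$ implies $\phi(x-a)\phi(x+a)\ge e^{-a^2}\phi(x)^2$. By the inequality of arithmetic and geometric means, applied to $F$,
$$Z(D,h,s)+Z(D,-h,s)\ge2e^{-K^2nt^2/2}Z_0(s). \tag{11}$$

Put
$$m=\int_{\tau^2}^\infty\sqrt s\,Z_0(s)\,ds,\qquad J=\int_{|t|\le\omega_0/4}e^{-K^2nt^2/2}\,dt .$$
As $dh=\sqrt s\,dt$, (11) gives $S_{\omega_0/4}\ge mJ$. By (10) and the substitution $s\mapsto s(1+t^2)$,
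$$E(S_{\omega_0}-S_\omega)\le m\int_{\omega<|t|\le\omega_0}e^{-nt^2/(10\nu)}dt\le m\,e^{-n\omega^2/(10\nu)}\int_{|t|\le\omega_0}e^{-nt^2/(10\nu)}dt .$$
Rescaling $t$ by the factor $K\sqrt{5\nu}\ge4$ shows that the last integral is at most $K\sqrt{5\nu}\,J$. □

Part (ii) of the theorem follows from (9) and Lemma 2.

**Lemma 3** *For $0<\omega\le\omega_0$, the restriction of $A_\omega$ to $\{-1,1\}^n$ is excessive.*

*Proof* Fix $r$ and $(h,s)\in W_\omega$. Changing the sign of $x_i$ adds $2hx_i$ to $y_i=r_i-hx_i$. Lemma 5, with $a=2tx_i$, gives
$$\tfrac12\{\ell(y_i+2hx_i,s)-\ell(y_i,s)\}\le hx_i\,\partial_y\ell(y_i,s)+2h^2\,\partial_s\ell(y_i,s).$$
Multiply by the other factors of $F$ and sum over $i$. The result is $F-HF\le-h\partial_hF+2h^2\partial_sF$, that is,
$$HF\ge\partial_h(hF)-\partial_s(2h^2F). \tag{12}$$

Both terms on the right are bounded by a constant times $F$ on $W_\omega$, so they are integrable there. For fixed $s$, the integral of $\partial_h(hF)$ over $0<h\le\omega\sigma$ is nonnegative. For fixed $h$, the variable $s$ ranges over a half-line and $F\to0$ at infinity, so the integral of $-\partial_s(2h^2F)$ is nonnegative too. Integration with respect to μ completes the proof. □

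*Proof of (i).* Take
$$\omega=\omega_n=(20\nu\log n/n)^{1/2},\qquad \rho=\omega\sqrt\nu,\qquad \eta=(n\rho^3)^{1/4}.$$
We may assume that $n\ge20$, $\omega\le\omega_0/4$ and, outside the sign case, $\eta\le1/4$. Otherwise $\varepsilon_n\ge1$ for $C$ large. We claim that
$$P(q_\omega\le\alpha')\le\alpha'+\varepsilon_n/2\qquad\text{for }0<\alpha'\le2/5. \tag{13}$$
Put $\Lambda(x)=\log A_\omega(x)-\log A_\omega(-x)$ and $y=\log\{(1-\alpha')/\alpha'\}>1/4$. The event in (13) is $\{\Lambda(D)\ge y\}$.

Since $|(\log\phi)'|\le\sqrt\nu/2$, one sign change alters $\log A_\omega$ by at most ρ. In the sign case, Lemmas 1 and 3 therefore bound the probability by $\alpha'e^\rho$, which proves (13).

In the general case we use Lindeberg's replacement method. By (15) and (16), $|\phi^{(k)}|\le C\nu^{k/2}\phi$ for $k\le3$. Hence, on all of $\mathbb R^n$, the $k$th derivative of $A_\omega$ in one coordinate is bounded by $C\rho^kA_\omega$, and that of Λ by $C\rho^k$. Choose a smooth $g$ with $\mathbf 1_{[y,\infty)}\le g\le\mathbf 1_{[y-\eta,\infty)}$ and $|g^{(k)}|\le C\eta^{-k}$. The third derivative of $g\circ\Lambda$ in one coordinate is then bounded by $C(\rho/\eta)^3$.

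Replace the $D_i$ one at a time by independent fair signs. The first two moments agree and $E|D_i|^3\le K$, so $Eg(\Lambda)$ changes by at most $CKn(\rho/\eta)^3=CK\eta$ in total. By Lemmas 1 and 3,
$$P(\Lambda(D)\ge y)\le\alpha'e^{\rho+\eta}+CK\eta,$$
which proves (13).

Let $q=\Pi(\theta\le\theta_0\mid Y)$. On $\mathscr G$, (9) gives $|q-q_\omega|\le R_\omega$. By Lemma 2, $P(R_\omega>1/n)\le K\sqrt{5\nu}/n$. Since $\theta_0<\underline\theta_\alpha$ implies $q\le\alpha$, (13) with $\alpha'=\alpha+1/n$ bounds the first tail. The second tail follows on applying (13) to $-D$.

*Proof of (iii).* We have $\mu(|r|^2\le Ln)\ge e^{-Ln}$ and $\phi(x)\ge e^{-x^2/2}/5$. So the part of $W_{\omega_0/4}$ where $\sigma\le2\tau$ has unnormalized mass at least $\omega_0e^{-Cn}$, with $C=C(L,\tau)$. For $\sigma\ge1$ we have $Z\le\sigma^{-n/2}$. So for $M\ge1$, the part of $W_{\omega_0}$ where $\sigma>M$ has mass at most
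$$2\omega_0\int_{M^2}^\infty s^{1/2-n/4}\,ds\le8\omega_0M^{-n/14}.$$
It remains to take $M$ large. □

*Proof of Corollary 1.* We may assume $\sqrt{\beta_n}\le1/10$. The probability $q^\circ=\Pi^\circ(\theta\le\theta_0\mid Y)$ satisfies $|q^\circ-q_\omega|\le\Pi^\circ(W_{\omega_0}^c\mid Y)+R_\omega$. The first term exceeds $\sqrt{\beta_n}$ with probability at most $\sqrt{\beta_n}$. Apply (13) with $\alpha'=\alpha+1/n+\sqrt{\beta_n}\le2/5$. □

### 3.3 Proof of Theorem 2

Let $U$ have law $P_0$ and let $D$ be an independent vector of fair signs. By (S′), we may construct $X$ by applying to $U$ the maps $\iota_i$ for which $D_i=-1$. Condition on $U$, and put $\mu(dr)=L_U(\theta_0+r_1,\dots,\theta_0+r_n)\,dr$. The substitution $r_i=D_i(\vartheta_i-\theta_0)$ shows that the posterior density is again proportional to $Z(D,h,s)$ on its support.

We work on the event $|\hat\theta-\theta_0|\le\omega_0\tau/4$, with $\omega=\omega_n$ and the same reductions as before. Put $\sigma_1=\bar\sigma/2$, and define $A_\omega,S_\omega,R_\omega,q_\omega$ with the extra restriction $\sigma\le\sigma_1$. Let $m$ and $m'$ be the integrals of $\sqrt s\,Z_0(s)\,ds$ over $\tau\le\sigma\le\bar\sigma$ and over $\sigma_1<\sigma\le\bar\sigma$. The proof of Lemma 2 gives
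$$ES_{\omega_0}\le\sqrt{5\nu}\,mJ,\qquad E(S_{\omega_0}-S_\omega)\le\sqrt{5\nu}\,mJ/n^2,\qquad S_{\omega_0/4}\ge(m-m')J. \tag{14}$$

*Suppose first that $m'>m/n^2$.* By (11), the unnormalized posterior mass of $\{\sigma>\sigma_1\}$ is at least $m'J$. The check can then be passed only if $S_{\omega_0}\ge(n^4-1)m'J\ge n^2mJ/2$. By (14), this has probability at most $2\sqrt{5\nu}/n^2$.

*Suppose now that $m'\le m/n^2$.* By (14), $R_\omega\le1/n$ outside an event of probability $2\sqrt{5\nu}/n$. If the check is also passed, then $|q-q_\omega|\le2/n$.

Integration of (12) now leaves a boundary term:
$$HA_\omega\ge-\mathcal E,\qquad \mathcal E(x)=\int_0^{\omega\sigma_1}2h^2Z(x,h,\sigma_1^2)\,dh .$$
By (10) and the substitution $s=\sigma_1^2+h^2$, we have $E\mathcal E(D)\le\omega m'$.

The operator $H^{-1}$ preserves means and commutes with sign changes. It preserves nonnegativity, by the minimum principle in Section 5.1. Hence $\tilde A=A_\omega+H^{-1}\mathcal E$ satisfies the hypotheses of Lemma 1, with $\rho=\omega\sqrt\nu$.

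By (11), $S_\omega\ge m/(2\sqrt n)$. Markov's inequality shows that
$$H^{-1}\mathcal E(D)+H^{-1}\mathcal E(-D)\le S_\omega/n$$
outside an event of probability $4\omega/\sqrt n$. In that case $\tilde q=\tilde A(-D)/\{\tilde A(D)+\tilde A(-D)\}$ is within $1/n$ of $q_\omega$. Finally, Lemma 1 gives $P(\tilde q\le\alpha+3/n)\le(\alpha+3/n)e^\rho$, and the same holds for $1-\tilde q$. Adding the exceptional probabilities proves the theorem. □

## 4 Applications: proofs

Only Theorem 4 remains. We use the functions ψ and $z$ of Section 5.2, and two published facts.

(a) For a centred Gaussian element of $C(\mathscr X)$, any fixed $\epsilon>0$ and all large $n$, there is a set $B_n$ of probability at least $1-e^{-2n\epsilon^2}$ that is covered by $e^{12n\epsilon^2}$ uniform balls of radius $3\epsilon$ [19, Theorem 2.1].

(b) For product measures, let $d_n^2$ be the average of the squared Hellinger distances between the factors. There are universal $c_0,c_1>0$ such that, if $d_n(P,P')\ge\delta$, one can test $P$ against the $d_n$-ball of radius $c_1\delta$ around $P'$ with both errors at most $e^{-c_0n\delta^2}$ [12, Lemma 2].

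By (7), (9) and Lemma 2, we may condition the posterior on $W_{\omega_n}$. Put $a=\sqrt n\,t$, $r=u-f$ and $p_{f,\sigma}=\prod_i\phi_\sigma(r_i)$. On $|a|\le\sqrt n\,\omega_n$, the conditioned posterior of $(a,f,s)$ has density proportional to $F/F_0$ with respect to $da\otimes\Gamma$, where
$$\Gamma(df,ds)\propto p_{f,\sigma}\,\sigma^{1+5n/\nu}\mathbf 1\{\sigma\ge\tau\}\,\pi(df)\,ds .$$
The probability measure Γ does not depend on $D$. Moreover $|\log(F/F_0)|\le nK\omega_n\sqrt\nu=o(n)$.

### 4.1 Concentration

Let $\mathscr N_\delta$ be the set where
$$|\sigma-\sigma_0|\le\delta,\qquad\sum_i\min\{(r_i-e_i)^2,1\}\le\delta n,\qquad\sum_iz(r_i/\sigma)\le(1+\delta)n .$$
We show that for each $\delta>0$ there is a $c>0$ such that $\Gamma(\mathscr N_\delta^c)\le e^{-cn}$ with probability tending to one. Let $p_0$ be the true density of $u$ given the covariates. We bound the integrals of $(p_{f,\sigma}/p_0)\,\sigma^{1+5n/\nu}$ over various sets, each bound holding with probability tending to one.

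The total integral is at least $e^{-\lambda n}$, for every $\lambda>0$. To see this, restrict σ to a small interval around $\sigma_0$, and restrict the process to a small uniform ball around a continuous function close to $f_0$ in $L^2(Q)$. This set has fixed positive mass. On it, use the law of large numbers, the bound $\phi(x)\ge\phi(0)e^{-x^2/2}$, and $\phi(0)\to(2\pi)^{-1/2}$.

It remains to show that $\mathscr N_\delta^c$ has an exponentially small integral. This is so for $\{\sigma>M\}$ with $M$ large, as in the proof of Theorem 1(iii), because $p_0\ge e^{-Cn}$. On $\tau\le\sigma\le M$ the power of σ is $e^{o(n)}$. There the complement of $B_n$ is negligible, by Fubini's theorem and Markov's inequality.

The location and scale Fisher informations of φ are bounded uniformly in ν. So $d_n$ is bounded by a constant times the sum of the uniform distance in $f$ and the distance in σ. Given $\delta'>0$, choose $\epsilon$ so small that $12\epsilon^2<c_0\delta'^2/2$ and that (a) covers the part of $B_n\times[\tau,M]$ where $d_n(p_{f,\sigma},p_0)>\delta'$ by $Ce^{12n\epsilon^2}$ balls as in (b). The maximum of the corresponding tests has vanishing size and exponentially small errors of the second kind. By Fubini's theorem and Markov's inequality, this part is negligible too.

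Since φ tends to the standard normal density in Hellinger distance, $d_n\le\delta'$ implies the first two inequalities defining $\mathscr N_\delta$, for $\delta'$ small and $n$ large. Finally, the set where $\sigma\le M$ and $p_{f,\sigma}/p_0<e^{-\delta n/4}$ is negligible. Off that set, the inequality $z(x)\le-2\log\{\phi(x)/\phi(0)\}$ gives
$$\frac1n\sum_iz(r_i/\sigma)\le\frac{|e|^2}{n\sigma_0^2}+2\log\frac{\sqrt{2\pi}\,\phi(0)\sigma_0}{\sigma}+\frac\delta2 .$$
For $\delta'$ small and $n$ large, this is at most $1+\delta$.

As $F/F_0=e^{o(n)}$, the posterior therefore concentrates on $\mathscr N_{\delta_n}$ for some $\delta_n\to0$. From now on we condition both the posterior and Γ on this set.

### 4.2 Local shape

Put $v=n^{-1/2}(\psi(r_i/\sigma))_i$ and $v_*=e/(\sigma_0\sqrt n)$. The function ψ is 1-Lipschitz and tends to the identity locally uniformly. On $\mathscr N_{\delta_n}$, therefore, $\psi(r_i/\sigma)-e_i/\sigma_0=o(1)$ outside a set of $o(n)$ indices. All such sets carry $o_P(n)$ of $|e|^2$, uniformly. Since $\psi^2\le z$, we also have $|v|^2\le1+\delta_n$, while $|v_*|\to1$. It follows that $\langle v,v_*\rangle\to1$, and then $|v-v_*|\to0$, uniformly on $\mathscr N_{\delta_n}$ in probability.

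By (15) and (16), $0\le1-\psi'\le3z/\nu$ and $|\psi''|\le1$. Also $|D|^2/n\to1$ in probability. Put $\xi=\langle v_*,D\rangle$. By Taylor's formula, there is a sequence $\eta_n\to0$ such that, on events of probability tending to one,
$$\Big|\log\frac F{F_0}-\Big(a\xi-\frac{a^2}2\Big)-a\langle v-v_*,D\rangle\Big|\le\eta_na^2,\qquad|v-v_*|\le\eta_n .$$
For fixed $v$, Hoeffding's lemma and Jensen's inequality give
$$E\big(e^{a\langle v-v_*,D\rangle}-1\big)^2\le e^{2K^2\eta_n^2a^2}-1 .$$

Since Γ does not depend on $D$, we can apply Fubini's theorem. On the preceding events intersected with $\{|\xi|\le M\}$, the expectation of $\iint|F/F_0-e^{a\xi-a^2/2}|\,d\Gamma\,da$ is at most
$$\int e^{M|a|-a^2/2}\Big\{e^{\eta_na^2}\big(e^{2K^2\eta_n^2a^2}-1\big)^{1/2}+e^{\eta_na^2}-1\Big\}\,da\to0 .$$
The sequence ξ is tight and $\sqrt n\,\omega_n\to\infty$. So the posterior of $(a,f,s)$ is within $o_P(1)$ of $N(\xi,1)\otimes\Gamma$ in total variation. Finally, $\sqrt n(\theta-\theta_0)=\sigma a$, and $|\sigma-\sigma_0|\le\delta_n$ under Γ. The posterior of $\sqrt n(\theta-\theta_0)$ is thus within $o_P(1)$ of $N(\sigma_0\xi,\sigma_0^2)$. □

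## 5 Appendix: two tools

### 5.1 An angle bound on the cube

**Lemma 4** *Let $A,B$ be excessive and $\kappa>1$. If $g_1$ is supported on $T_1=\{A\ge\kappa B\}$ and $g_2$ on $T_2=\{B\ge\kappa A\}$, then*
$$|(g_1,H^{-1}g_2)|\le\kappa^{-1}(g_1,H^{-1}g_1)^{1/2}(g_2,H^{-1}g_2)^{1/2}.$$

*Proof* We use the following minimum principle: if $w\ge0$ on a set $T$ and $Hw\ge0$ off $T$, then $w\ge0$. Indeed, at a negative minimum we would have $Hw\le w<0$.

Equip the functions on the cube with the inner product $(w,Hw')$. Let $P_j$ be the orthogonal projection onto $V_j=\{w:Hw=0\text{ off }T_j\}$. The orthogonal complement of $V_j$ consists of the functions vanishing on $T_j$, so $P_jw=w$ on $T_j$. By the minimum principle, the matrix $P_j$ has nonnegative entries.

The same principle, applied to $\kappa^{-1}A-P_1B$ and to $\kappa^{-1}B-P_2A$, gives $P_1B\le\kappa^{-1}A$ and $P_2A\le\kappa^{-1}B$. Hence $P_2P_1B\le\kappa^{-2}B$. As $B>0$, the nonnegative matrix $P_2P_1$ has spectral radius at most $\kappa^{-2}$. It has the same spectral radius as $P_1P_2P_1=(P_2P_1)^*(P_2P_1)$, so $\|P_2P_1\|\le\kappa^{-1}$.

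The cosine of the angle between $V_1$ and $V_2$ is therefore at most $\kappa^{-1}$. Apply this to $H^{-1}g_1\in V_1$ and $H^{-1}g_2\in V_2$. □

### 5.2 The Student kernel

Put $w=(1+x^2/\nu)^{-1}$, $\psi=-\phi'/\phi=xw$ and $z=x\psi=\nu(1-w)$. Direct calculation gives
$$\psi^2=zw\le\min(z,\nu/4),\qquad \psi'=w(2w-1),\qquad 1-\psi'=\frac z\nu(1+2w), \tag{15}$$
$$z'=2w\psi,\qquad|\psi''|\le\frac{6|\psi|}\nu,\qquad\frac{\phi''}\phi=\psi^2-\psi',\qquad\frac{\phi'''}\phi=-\psi^3+3\psi\psi'-\psi''. \tag{16}$$

**Lemma 5** *If $\nu\ge10$ and $|a|\le1/(12\nu)$, then for every $x$,*
$$\frac{\phi(x+a)}{\phi(x)}\le1-a\psi(x)+\frac{a^2}2\Big\{z(x)-1+\frac5\nu-\frac{1+z(x)^2}{4\nu}\Big\}.$$

*Proof* By (15), (16) and $(z-3)^2\ge0$,
$$\frac{\phi''}\phi\le z-1+\frac{3z-z^2}\nu\le z-1+\frac5\nu-\frac{1+z^2}{2\nu}.$$
Put $\Theta=(1+z^2)\phi$. Then
$$|\phi'''|\le(z^{3/2}+4z^{1/2})\phi\le4\Theta,\qquad|(\log\Theta)'|\le\frac{4z^{3/2}}{1+z^2}+\frac{\sqrt\nu}2\le3+\frac{\sqrt\nu}2\le\frac\nu2 .$$
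So $|\phi'''|\le8\Theta(x)$ between $x$ and $x+a$. The remainder in the second-order Taylor expansion of φ is thus at most $\frac43|a|^3\Theta(x)\le a^2\Theta(x)/(8\nu)$. Adding it to the bound on $a^2\phi''/2$ proves the lemma. □
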